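# The Minimal Gain for Prescribed-Time Safety of Systems with Gaussian Process Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time safety filters commonly meet their deadline with a gain that blows up. We determine how much gain is needed when part of the dynamics must be learned. The system is in controllable canonical form, with measured state, known nonsingular input matrix, unconstrained input, and an unknown drift drawn from a Gaussian process. With high probability, it must lie in a convex safe set of inradius $\varepsilon$ throughout $[T,2T]$. Gain is a weighted Lipschitz constant of the map from state histories to inputs. Given $N$ noisy offline samples on a grid, the least gain over all causal controllers is $\Lambda/T$, up to constant factors and an additive constant. Here $\Lambda$ is the positive part of $\log\log(1/\varepsilon)-\log\log N$ for Matérn kernels of smoothness above one, and of $\log^*(1/\varepsilon)-\log^*N$ for the squared exponential kernel, where $\log^*$ is the iterated logarithm. The lower bound covers online learning. In contrast, for fixed $N$, a gain polynomial in $1/\varepsilon$ is necessary if safety is required from the start, or if a static filter must hold the system in a ball.

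## I. INTRODUCTION

A robot that hands over an object must be inside a narrow region at an agreed time and stay there while the object changes hands. Until then it may move freely, and it can use this freedom to learn its dynamics. Huang et al. [1] treat such tasks by combining a Gaussian process (GP) model, trained offline, with a control barrier function (CBF) whose gain diverges at the deadline. Data and gain both counteract uncertainty, but a diverging gain cannot be implemented. This raises the question of how far learning can replace it.

Diverging gains were used for prescribed-time regulation in [2] and for safety in [3]. Their sensitivity to measurement noise is analyzed in [4]. Homogeneous filters [5] use non-Lipschitz feedback instead. With a known model, the divergence can be avoided by barriers that remember the initial state [6], [7] or by delayed feedback [8]. Recent limits on accuracy and arrival time [9] are expressed through a growth envelope of the closed loop. The designs with memory show, however, that the deadline alone does not force a large controller gain. A lower bound valid for all controllers has to come from the uncertainty.

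For unknown dynamics, uniform GP error bounds [10] supply the margins used in [1], and sufficiently fast online sampling can restore the feasibility of a CBF condition [11]. These results are sufficient conditions. Limits over all feedback laws are known for other questions, such as the discrete-time stabilization of Lipschitz systems [12]. To our knowledge, the gain that a deadline requires under nonparametric uncertainty has not been determined.

In this paper, we determine its order for convex safe sets that must be reached and then held, under Matérn and squared exponential priors. For a fixed amount of data, the necessary gain diverges as the inradius $\varepsilon$ tends to zero, whatever is learned online. The divergence is very slow: $\log\log(1/\varepsilon)$ in the Matérn case and $\log^*(1/\varepsilon)$ for the kernel used in [1]. We construct a controller with uniformly bounded inputs that attains these rates, and we identify how much offline data save.

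The Matérn rate is analogous to the optimal order of root-finding iterations [13], and the corresponding controller is a form of Newton's method. The root-finding bounds do not apply here, because a controller observes a whole trajectory and is limited by its sensitivity, not by a number of queries. Our construction also borrows polynomial norming meshes [14] and McShane's extension formula [15].

Section II states the problem. Section III proves the lower and upper bounds, Section IV applies them to a manipulator, and Section V concludes.

## II. PROBLEM SETTING AND PRELIMINARIES

### A. System Description

As in [1], consider

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f(x)+g(x)u+d(x), \tag{1}$$

with $x_i,u\in\mathbb R^m$ and measured state $x\in\mathbb R^D$, $D=mn$. The operating domain $\mathbb X$ is a compact box. Initial states lie in a compact set $\mathbb X_0$, and safe sets lie in a compact workspace $\mathbb P\subset\mathbb R^m$. The deadline is $T>0$. With $|\cdot|$ the Euclidean norm, put

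$$\|x\|_G=\max_i G^{n-i}|x_i|\quad (G\ge1),\qquad \|x\|=\max_i|x_i|.$$

Lipschitz constants and norms of Jacobians refer to $\|\cdot\|$.

**Assumption 1.** The functions $f,g$ are known and Lipschitz, and $g$ is nonsingular on $\mathbb X$. For all $x_0\in\mathbb X_0$ and $\bar p\in\mathbb P$, consider the polynomial motion of degree at most $2n-1$ from $x_0$ to rest at $\bar p$ in time $T/2$. Its state stays at distance greater than one from the complement of $\mathbb X$.

The last condition says that the domain leaves room for the maneuver. With $v=f(x)+g(x)u$ as input, (1) becomes $\dot x=Ax+B(v+d(x))$, where $(A,B)$ is a chain of integrators.

**Assumption 2.** The components of $d$ are independent centered GPs. Their common kernel $k$ is either Matérn with smoothness $\nu>1$ (case M) or squared exponential (case SE). The data $\mathbb D$ consist of $N\ge0$ values $d(x^{(j)})+\epsilon^{(j)}$ at deterministic points of $\mathbb X$, with independent noise $\epsilon^{(j)}\sim\mathcal N(0,\sigma_o^2I)$, $\sigma_o>0$.

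We speak of *grid data* if $N=0$ or if the points are the cell centers obtained by dividing every side of $\mathbb X$ into $N^{1/D}$ equal parts.

### B. Prescribed-Time Safety (PTSf) and Gain

The safe set $\mathcal C\subset\mathbb P$ is nonempty, compact and convex. Its inradius, the radius of the largest ball it contains, is $\varepsilon$.

**Definition 1.** A solution is *PTSf* if $x(t)\in\mathbb X$ on $[0,2T]$ and $x_1(t)\in\mathcal C$ on $[T,2T]$.

This joins the two tasks of [1], returning to the safe set and remaining in it.

A *controller* is a Borel rule that assigns an input $v[x](t)$ to the data, the time $t$ and the continuous history $x|_{[0,t]}$. The input must be locally integrable in $t$. The rule may depend on $\mathcal C$, $T$ and the prior.

**Definition 2.** A controller has *gain at most* $G\ge1$ if, for all data, all continuous histories $x,\tilde x$ and all $t$,

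$$|v[x](t)-v[\tilde x](t)|\le G\max_{\tau\le t}e^{G(t-\tau)}\|x(\tau)-\tilde x(\tau)\|_G. \tag{2}$$

A CBF recursion with gains $G$ feeds $x_i$ back with a coefficient of order $G^{n-i+1}$. Thus $G$ plays the role of the peak value of the blow-up function in [1]. The exponential weight admits integrators and adaptation laws. For example, let a controller have an internal state $z$ with a fixed initial value, and let its vector field and output be $G$-Lipschitz for $|z|+\|x\|_G$. By Gronwall's lemma its gain is at most $2G$, whatever the dimension of $z$. Under (2), Picard iteration gives unique closed-loop solutions.

Let $\log^*a=0$ for $a\le1$ and $\log^*a=1+\log^*(\log a)$ otherwise. Define

$$\ell(a)=\begin{cases}\log\log\max\{a,e\}&\text{in case M},\\ \log^*a&\text{in case SE},\end{cases}\qquad \Lambda=\max\{\ell(1/\varepsilon)-\ell(N),\,0\}. \tag{3}$$

Fix $\delta\in(0,1)$. Positive constants $c$ depend only on $n,m,\nu$. Constants $C$ may also depend on $T,\delta,\sigma_o,k,f,g,\mathbb X,\mathbb X_0,\mathbb P$. Both may change from line to line. Neither depends on $\mathcal C$, on $N$, on the data locations or on the controller.

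## III. LEARNING-BASED CONTROL WITH MINIMAL GAIN

We first collect three facts about the GP. We then bound the gain from below and design a controller that matches the bound.

### A. Gaussian Process Regression

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space of $k$. An event is unlikely if it pins $d$ down in a direction that the data resolve poorly.

**Lemma 1.** Let $a\in\mathbb R^m$ be a unit vector, and let $\phi\not\equiv0$ satisfy $0\le\phi\le1$ on $\mathbb X$ and $\|\phi\|_k<\infty$. Suppose that an event $\mathsf E$ never contains both $(d,\mathbb D)$ and $(d+\lambda\phi a,\mathbb D)$ with $\lambda>\lambda_0$. Then

$$\Pr(\mathsf E)\le\lambda_0\big(\|\phi\|_k+\sqrt N/\sigma_o\big).$$

*Proof.* The pair consisting of $d$ and the noise is Gaussian. The direction $\psi=(\phi a,(-\phi(x^{(j)})a)_j)$ leaves the data unchanged and has Cameron–Martin norm $J\le\|\phi\|_k+\sqrt N/\sigma_o$. The pair equals $Z\psi/J$ plus an independent remainder, with $Z$ standard normal [16, Ch. 2]. Given the remainder, $\mathsf E$ confines $Z$ to an interval of length $\lambda_0J$. ∎

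By John's theorem [17], a convex body in $\mathbb R^m$ contains an ellipsoid whose $m$-fold dilate about its center contains the body. The shortest semiaxis of this ellipsoid is at most $\varepsilon$. Hence there is a function $h(x)=a^\top(x_1-p_0)$, with $|a|=1$ and $p_0\in\mathcal C$, such that

$$x_1\in\mathcal C\ \Longrightarrow\ |h(x)|\le m\varepsilon. \tag{4}$$

This also holds for $\varepsilon=0$, when $\mathcal C$ lies in a hyperplane. Let $R=1+\operatorname{diam}\mathbb X$, so that $|h|\le R$ on $\mathbb X$.

**Lemma 2.** For each integer $q\ge0$ there is a function $\phi_q$ that is nonnegative on $\mathbb X$ and satisfies there

$$\tfrac12(1-qh^2)\le\phi_q\le e^{-qh^2/R^2}.$$

Moreover, $\|\phi_q\|_k\le C(q+1)^{\nu+D/2}$ in case M and $\|\phi_q\|_k\le e^{C(q+1)^2}$ in case SE.

*Proof.* Fix $\chi\in L^2(\mathbb R^D)$ with spectrum in the unit ball and $1/2\le\chi\le1$ on $\mathbb X$. A product of sufficiently wide sinc functions has these properties. Put $\phi_q=\chi\cos^{2q}(h/R)$. The pointwise bounds follow from $1-qs^2\le\cos^{2q}s\le e^{-qs^2}$ for $|s|\le1$.

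The spectrum of $\phi_q$ lies in the ball of radius $2q+1$, and $\|\phi_q\|_{L^2}\le\|\chi\|_{L^2}$. Up to normalization, $\|\phi\|_k^2=\int|\hat\phi|^2/\hat k$ [18, Ch. 10]. On that ball, $1/\hat k$ is at most $C(q+1)^{2\nu+D}$ or $e^{C(q+1)^2}$, respectively. ∎

Let $\mu=\mathbb E[d\mid\mathbb D]$ and $\gamma=1/(2D+2)$. Put $\alpha=\frac12\min\{\nu-1,1\}$ in case M and $\alpha=1$ in case SE.

**Lemma 3.** For grid data there is $L\le C$ such that, with probability at least $1-\delta$, the following hold on $\mathbb X$:

1. $|d|$, $|\nabla d|$ and the $\alpha$-Hölder constant of $\nabla d$ are at most $L$. In case SE, all partial derivatives of order $j$ are bounded by $L^{j+1}j!$.
2. $\mu$ is $L$-Lipschitz and $|d-\mu|\le L(N+1)^{-\gamma}$.

*Proof.* Matérn sample paths are almost surely locally $C^{1,\alpha}$ for this $\alpha$ [19]. A squared exponential path with length scale $l$ is a multiple of $e^{-|x|^2/2l^2}\sum_\beta Z_\beta (x/l)^\beta/\sqrt{\beta!}$, with independent standard normal $Z_\beta$. It is therefore almost surely entire. This gives the first claim for large $L$.

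Fernique's theorem [16] and Jensen's inequality give $\mathbb E\|\mu\|_{C^1}\le\mathbb E\|d\|_{C^1}\le C$, which settles $N=0$. For $N\ge1$, divide $\mathbb X$ into $J^D$ equal cells, $J=\lfloor N^\gamma\rfloor$, and let $\hat d$ be the average of the data in each cell. Every cell contains at least $N/(2J)^D$ points, so

$$\mathbb E\|d-\hat d\|_\infty\le C/J+CJ^D/\sqrt N\le CN^{-\gamma}.$$

Jensen's inequality gives the same bound for $\mathbb E\|\mu-\hat d\|_\infty$. Markov's inequality completes the proof. ∎

### B. A Lower Bound for All Causal Controllers

A controller of gain $G$ needs time of order $1/G$ to cancel a force to which the system has barely been exposed. The next lemma makes this precise.

**Lemma 4.** Apply a controller of gain at most $G$, with the same data and initial state, to $d$ and to $\tilde d=d+\lambda\phi a$. Suppose that $\lambda>0$, that $0\le\phi\le1$ on $\mathbb X$, and that $\tilde d$ is $G$-Lipschitz on $\mathbb X$. Let the solutions $x,\tilde x$ stay in $\mathbb X$ on $[0,2T]$, and put $\theta(t)=\int_0^t\phi(x(\tau))\,d\tau$. For $s,t\in[0,2T]$ with $t\le s+1/(6G)$,

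$$h(\tilde x(t))-h(x(t))\ge\lambda\Big(\frac{\theta(t)^n}{2\,n!}-e^{8GT}\theta(s)\Big). \tag{5}$$

*Proof.* Let $z=\tilde x-x$ and $W(t)=\max_{\tau\le t}e^{G(t-\tau)}\|z(\tau)\|_G$. Then

$$\dot z=Az+B(\lambda\dot\theta a+w),\qquad w=\tilde v-v+\tilde d(\tilde x)-\tilde d(x),\qquad |w|\le2GW. \tag{6}$$

The function $W$ is absolutely continuous, and $\dot W\le GW+\|\dot z\|_G\le3GW+\lambda\dot\theta$. Thus $W(t)\le\lambda\int_0^te^{3G(t-\tau)}d\theta(\tau)$. Integrating the last block of (6) gives, for $t'\le t$,

$$a^\top z_n(t')\ge\lambda\int_0^{t'}\Big[1-\tfrac23\big(e^{3G(t'-\tau)}-1\big)\Big]d\theta(\tau).$$

The bracket is at least $1/2$ when $t'-\tau\le1/(6G)$. Otherwise $\tau<s$, and the bracket is at least $1/2-e^{6GT}$. Therefore

$$a^\top z_n(t')\ge\lambda\big(\theta(t')/2-e^{6GT}\theta(s)\big).$$

Integrate this $n-1$ times from zero. Since $\theta(t')\ge\max\{\theta(t)-(t-t'),0\}$, the repeated integral of $\theta$ at $t$ is at least $\theta(t)^n/n!$. That of the constant one is at most $e^{2T}\le e^{2GT}$. ∎

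**Theorem 1.** Let Assumptions 1 and 2 hold, with arbitrary data locations. Suppose that a controller of gain at most $G$ achieves PTSf from some fixed initial state with probability at least $\delta$. Then $\varepsilon>0$ and

$$TG\ge\Lambda/c-C.$$

*Proof.* We construct a sequence of shrinking slabs around $\{h=0\}$. We then show that the system cannot dwell in the $j$-th slab before a time of order $j/G$.

*Parameters.* Choose $L\le C$ such that $d$ is $L$-Lipschitz on $\mathbb X$ with probability at least $1-\delta/2$. We may assume $G\ge L$, since (2) persists when $G$ increases and the change is absorbed in $C$. Let $\mathsf S$ be the event that the solution is PTSf and $d$ is $L$-Lipschitz. Then $\Pr(\mathsf S)\ge\delta/2$.

Put $K=\lceil12GT\rceil$ and $t_j=2Tj/K$, so that $t_{j+1}-t_j\le1/(6G)$. Define thresholds backwards by

$$\eta_K=\min\Big\{\frac T2,\ \frac{e^{-8GT}}{8^{n+1}n!}\Big\},\qquad \eta_j=\eta_{j+1}^{\,n+1}.$$

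They increase with $j$ and satisfy

$$2e^{8GT}\eta_j\le\frac{(\eta_{j+1}/8)^n}{4\,n!}. \tag{7}$$

Let $Q_0=\max\{N,\,4T/\eta_0^2,\,C_0\}$, with $C_0$ a sufficiently large constant of type $C$, and

$$Q_{j+1}=Q_j^{\,3\nu+2D+4}\quad\text{(case M)},\qquad Q_{j+1}=\exp\exp Q_j\quad\text{(case SE)}.$$

By Lemma 2, the function $\phi=\phi_{\lceil Q_j^3\rceil}$ satisfies on $\mathbb X$

$$\phi\le1/Q_j\ \text{ if }|h|>1/Q_j,\qquad \phi\ge1/4\ \text{ if }|h|\le1/Q_{j+1}, \tag{8}$$

and

$$\|\phi\|_k+\sqrt N/\sigma_o\le Q_{j+1}/Q_j^2. \tag{9}$$

Let $O_j$ be the amount of time in $[0,t_j]$ during which $|h(x(t))|\le1/Q_j$.

*One step.* We claim that, for $0\le j<K$,

$$\Pr\big(\mathsf S,\ O_j\le\eta_j,\ O_{j+1}>\eta_{j+1}\big)\le1/Q_j. \tag{10}$$

Define $\theta$ with the function $\phi$ above. If $\mathsf S$ holds and $O_j\le\eta_j$, then (8) gives $\theta(t_j)\le\eta_j+2T/Q_j\le2\eta_j$. For $t\le t_{j+1}$ consider

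$$\mathsf E_t=\mathsf S\cap\big\{O_j\le\eta_j,\ \theta(t)\ge\eta_{j+1}/8,\ |h(x(t))|\le1/Q_{j+1}\big\}.$$

Suppose that $(d,\mathbb D)$ and $(d+\lambda\phi a,\mathbb D)$ both belong to $\mathsf E_t$, with $\lambda>0$. Lemma 4 with $s=t_j$, together with (7), yields

$$\frac2{Q_{j+1}}\ge\lambda\,\frac{(\eta_{j+1}/8)^n}{4\,n!}\ge2\lambda\eta_0 .$$

By Lemma 1 and (9), $\Pr(\mathsf E_t)\le1/(\eta_0Q_j^2)$.

Whenever $|h(x(t))|\le1/Q_{j+1}$, we have $\dot\theta\ge1/4$. Those of these times at which $\theta(t)<\eta_{j+1}/8$ therefore have total length at most $\eta_{j+1}/2$. On the event in (10), it follows that

$$\int_0^{t_{j+1}}\mathbf 1_{\mathsf E_t}\,dt>\eta_{j+1}/2\ge\eta_0/2 .$$

By Fubini's theorem and Markov's inequality, this has probability at most $4T/(\eta_0^2Q_j^2)\le1/Q_j$. This proves (10).

*Conclusion.* Suppose that $m\varepsilon\le1/Q_K$. On $\mathsf S$, (4) gives $O_K\ge T>\eta_K$, whereas $O_0=0$. One of the events in (10) must then occur. Hence $\Pr(\mathsf S)\le\sum_j1/Q_j\le2/C_0<\delta/2$, a contradiction.

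Thus $\varepsilon>0$ and $1/\varepsilon<mQ_K$. In both cases $\ell(Q_{j+1})\le\ell(Q_j)+c$. Also,

$$\log(1/\eta_0)\le(n+1)^K(8GT+C),$$

and $\log^*a\le3+\log\log a$ for $a\ge e$. These give $\ell(Q_0)\le\ell(N)+cGT+C$. Consequently,

$$\ell(1/\varepsilon)\le\ell(Q_K)+1\le\ell(N)+cGT+C.\qquad∎$$

The theorem places no restriction on memory, probing signals or input amplitude. In particular, for a safe set with empty interior, every finite-gain controller fails almost surely. The requirement becomes much larger if there is no time to learn, or if what is learned online is not stored.

**Proposition 1.** Under the hypotheses of Theorem 1, suppose in addition that either

1. with probability at least $\delta$, the solution is PTSf and $x_1(t)\in\mathcal C$ also on $[0,T]$; or
2. $\mathcal C$ is a ball, and on $[T,2T]$ the input depends only on $t$, $x(t)$ and $\mathbb D$.

Then $G\ge C^{-1}(\varepsilon\sqrt{N+1})^{-1/n}$.

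*Proof.* At the cost of a factor $C$, assume $G\ge\max\{L,1/T\}$, with $L$ as in the last proof. Intersect the event of success with the event that $d$ is $L$-Lipschitz. Suppose that it contains $(d,\mathbb D)$ and $(d+\lambda\phi_0a,\mathbb D)$ with $\lambda>0$. By Lemma 1, it suffices to show $\lambda\le c\varepsilon G^n$.

In the first case, apply (4) and (5) with $s=0$ and $t=1/(6G)$, noting that $\theta(t)\ge t/2$.

In the second case, (2) makes the input $G$-Lipschitz in $x(t)$ for $\|\cdot\|_G$. To see this, compare histories whose difference is proportional to $e^{G\tau}$. Work on $[T,T+\Delta]$ with $G\Delta\le1$, and let $Z$ be the maximum of $\|z\|_G$ there. In (6) we now have $|z_1|\le2\varepsilon$ and $|w|\le2GZ$. The interpolation inequality for intermediate derivatives gives

$$Z\le c\big(\varepsilon\Delta^{1-n}+\Delta(\lambda+2GZ)\big).$$

Take $G\Delta$ to be a sufficiently small constant of type $c$. Then $2GZ\le\varepsilon\Delta^{-n}+\lambda/4$, so $a^\top z_1^{(n)}\ge\lambda/4-\varepsilon\Delta^{-n}$ on the interval. An $n$-th finite difference of $a^\top z_1$ now yields $\lambda\le c\varepsilon\Delta^{-n}$. ∎

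### C. PTSf Design with Online Learning

**Theorem 2.** Let Assumptions 1 and 2 hold, with grid data, and let $\varepsilon>0$. There is a controller of gain at most $G$, where

$$TG\le c\Lambda+C,$$

with the following property. With probability at least $1-\delta$, simultaneously for all initial states in $\mathbb X_0$, the solution satisfies $x(t)\in\mathbb X$ and $|u(t)|\le C$ for all $t\ge0$, and $x_1(t)\in\mathcal C$ for all $t\ge T$. The controller also obeys the unweighted bound

$$|v[x](t)-v[\tilde x](t)|\le G(1+GT)\max_{\tau\le t}\|x(\tau)-\tilde x(\tau)\|_G. \tag{11}$$

The design rests on one observation. At distance $r$ from the target, an error in the estimated slope of $d$ is multiplied by $r$ before it reaches the input. The controller can therefore use an estimator with sensitivity $1/r$ and still have bounded gain. For analytic $d$, this pays for a polynomial model whose degree is a power of $1/r$.

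*Scaled coordinates.* Move the center of a largest ball in $\mathcal C$ to the origin. For a step $\Delta\le1$, put

$$s=t/\Delta,\qquad \xi_i=\Delta^{i-n}x_i,\qquad v=\hat v+w/\Delta,$$

where $\hat v$ is a stored bias. Then $\|x\|\le\|\xi\|=\|x\|_{1/\Delta}$ and

$$d\xi/ds=A\xi+B\big(w+H(\xi)\big),\qquad H(\xi)=\Delta\big(\hat v+d(x(\xi))\big). \tag{12}$$

Let $\kappa\le1$ be a small constant of type $c$, fixed below. On the event of Lemma 3, and for $\Delta\le\kappa/L$, the function $H$ has these properties on $\|\xi\|\le1$:

- $|\nabla H|\le\kappa$ and $|\nabla H(\xi)-\nabla H(0)|\le C\|\xi\|^\alpha$.
- In case SE, for every $q\ge1$, the Taylor polynomial $\Pi_q$ of $H$ at zero satisfies $|\nabla(H-\Pi_q)|\le C2^{-q}$ on $\|\xi\|\le1/C$.

The constants do not depend on $\Delta$. Fix them, and let $\mathcal H$ be the class of all $C^1$ functions with these properties. It is invariant under adding constants. We extend its members $\kappa$-Lipschitz to $\mathbb R^D$ by projecting each $\xi_i$ onto the unit ball.

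An *experiment of accuracy $r$* is a pair $(H,\xi(0))$ with $H\in\mathcal H$, $|H(0)|\le r$ and $\|\xi(0)\|\le r$. A *stage* is a causal rule that produces $w$ on an interval of length between 1 and 9, and finally a vector $b$. Both must be $c$-Lipschitz functions of the record of $\xi$ on that interval, in the supremum norm. The bias is then increased by $b/\Delta$, which replaces $H$ by $H+b$. The stage *improves $r$ to $r^+$* if it turns every experiment of accuracy $r$ into one of accuracy $r^+$.

For two experiments run under the same $c$-Lipschitz rule on $[0,\bar s]$, $\bar s\le9$, write $E=H-\tilde H$ and $\operatorname{dist}=\max_{[0,\bar s]}\|\xi-\tilde\xi\|$. Subtracting the last blocks of (12) gives

$$\Big|\int_{s_1}^{s_2}E(\xi(s))\,ds\Big|\le c\operatorname{dist},\qquad 0\le s_1\le s_2\le\bar s. \tag{13}$$

The first of two lemmas turns information about slopes into accuracy.

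**Lemma 5.** There is a constant $c_0$ of type $c$ such that the following holds for all sufficiently small $\kappa$. Apply a causal $c$-Lipschitz rule on $[0,\bar s]$, $1\le\bar s\le8$, to the experiments of accuracy $r$. Suppose that always $\|\xi\|\le\varrho\le1/c_0$ on $[\bar s-1,\bar s]$, and that any two of these experiments satisfy

$$\varrho\sup_{\|\xi\|\le c_0\varrho}|\nabla E|\le c\operatorname{dist}+\omega. \tag{14}$$

Then the rule extends to a stage of length $\bar s+1$ that improves $r$ to $c_0\omega$. On the added interval, $\|\xi\|$ and $|w+H(0)|$ are at most $c_0(\varrho+\omega)$.

*Proof.* By controllability, there is a polynomial matrix $\Gamma$ with $\int_0^1e^{A(1-s)}B\Gamma(s)\,ds=I$. On the added interval use $w=b+\Gamma(s-\bar s)p$, with $p\in\mathbb R^D$.

For the ideal value $b^*=-H(0)$, the final state is $e^A\xi(\bar s)+p+\mathcal R$. The remainder $\mathcal R$ is $c\kappa$-Lipschitz in $(\xi(\bar s),p)$ and vanishes at zero. If $c\kappa\le1/2$, the contraction principle gives a unique $p^*$ that makes the final state zero. Both $p^*$ and its trajectory are bounded by $c\varrho$, and we take $c_0$ at least this $c$.

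Let $\Sigma$ denote the left side of (14). Along the trajectory just described, $|E-E(0)|\le c\Sigma$. Comparing the fixed-point equations of two experiments with Gronwall's lemma therefore gives $\|p^*-\tilde p^*\|\le c(\operatorname{dist}+\Sigma)$. Applying (13) on $[\bar s-1,\bar s]$ gives $|b^*-\tilde b^*|=|E(0)|\le c\operatorname{dist}+\Sigma$. So each coordinate $\vartheta$ of $(b^*,p^*)$ satisfies

$$|\vartheta-\tilde\vartheta|\le c'\operatorname{dist}+c''\omega,$$

where $c',c''$ are of type $c$ and $c''$ depends neither on the rule nor on $\kappa$.

For an arbitrary continuous record $\xi$, define as in [15]

$$\hat\vartheta(\xi)=\inf\Big\{\tilde\vartheta+c'\max_{[0,\bar s]}\|\xi-\tilde\xi\|\Big\}, \tag{15}$$

where the infimum runs over all experiments of accuracy $r$. This function is finite and $c'$-Lipschitz. On the record of such an experiment it lies in $[\vartheta-c''\omega,\vartheta]$. Use these estimates as $(b,p)$. By Gronwall's lemma, the state and input differ from the ideal ones by at most $c\omega$. Enlarging $c_0$ completes the proof. ∎

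The second lemma supplies the slope information by open-loop probing, which costs no gain.

**Lemma 6.** There is a constant $c_1$ of type $c$ with the following property. Let $q\ge1$ be an integer, $P=c_1q^{c_1}$ and $0<r\le1/P$. There is an open-loop input on $[0,1]$ with $|w|\le Pr$ under which every experiment of accuracy $r$ has $\|\xi\|\le Pr$, and any two satisfy

$$\sup_{\|\xi\|\le r}|\nabla E|\le P\Big(\frac{\operatorname{dist}}r+\sup_{\|\xi\|\le Pr}|\nabla(E-\Pi)|\Big), \tag{16}$$

where $\Pi$ is the Taylor polynomial of $E$ of degree $q$ at zero.

*Proof.* Divide $[-1,1]^D$ into $J=(2M)^D$ cubes of side $1/M$, where $M=2Dq^2$. Piecewise Hermite interpolation gives a trajectory $\bar\zeta$ of $(A,B)$ on $[0,1]$, with input $\bar w$, that starts at zero and visits the center of the $j$-th cube at time $j/J$. It satisfies $\|\bar\zeta\|,|\bar w|\le P_1$, where $P_1=cJ^n\ge J$.

We run this trajectory quickly. For $\tau\in(0,1]$, apply $w(s)=r\tau^{-n-1}\bar w(s/\tau)$ on $[0,\tau]$ and zero afterwards. In the variables $\zeta_i=\tau^i\xi_i/r$ and $\hat s=s/\tau\in[0,1]$,

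$$d\zeta/d\hat s=A\zeta+B\big(\bar w+\tau^{n+1}H/r\big).$$

Here $\|\zeta(0)\|\le\tau$ and $\tau^{n+1}|H|/r\le\tau(1+\|\zeta\|)$. Gronwall's lemma gives $\|\zeta-\bar\zeta\|\le c\tau P_1$. Choose $\tau$ so that this bound equals $1/(4M)$. The speed of $\bar\zeta$ is at most $P_1$. Hence $\zeta$ stays in each small cube for an interval of $s$-length at least $\tau/(4MP_1)$.

Moreover, $|w|\le r\tau^{-n-1}P_1$, and $\|\xi\|\le cr\tau^{-n}P_1$ on all of $[0,1]$. In the variable $\xi$, the large cube contains the ball of radius $r$ and lies in the ball of radius $cr\tau^{-n}$.

Let $\epsilon$ be the supremum on the right of (16). On the large cube, $|E-\Pi|\le cr\tau^{-n}\epsilon$. Consider one component of $\Pi$, and let $\Pi_{\max}$ be its largest modulus on that cube. Markov's polynomial inequality, applied in each variable, bounds its partial derivatives in $\zeta$ by $q^2\Pi_{\max}$. On a small cube containing a maximizer, the component therefore has constant sign and modulus at least $\Pi_{\max}/2$. Applying (13) while $\zeta$ is in that cube yields

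$$\Pi_{\max}\le c\,MP_1\tau^{-1}\operatorname{dist}+c\,r\tau^{-n}\epsilon .$$

The partial derivatives in $\xi$ are at most $q^2\Pi_{\max}/r$, and $|\nabla E|\le|\nabla\Pi|+\epsilon$. Since $M$, $P_1$ and $1/\tau$ are bounded by $cq^c$, all claims hold for $c_1$ large enough. ∎

*Proof of Theorem 2.* We build three kinds of stages, assemble them, and bound the gain. Throughout, $r\le r_*$, where $1/r_*$ is a sufficiently large constant of type $C$ that does not depend on $\Delta$.

*Plain stage.* Apply $w=0$ on $[0,1]$. Then (14) holds with $\varrho=cr$ and $\omega=2\kappa\varrho$. For small $\kappa$, Lemma 5 gives a stage of length 2 that improves $r$ to $2^{-n-1}r$.

*Newton stage.* Apply Lemma 6 with $q=1$. By (16) and the Hölder bound on $\nabla E$, (14) holds with $\varrho=c_1r$ and $\omega=Cr^{1+\alpha}$. We obtain a stage of length 2 that improves $r$ to $r^{1+\alpha/2}$.

*Analytic stage (case SE).* Apply Lemma 6 with $q=\lfloor r^{-1/(4c_1)}\rfloor$, so that $P\le r^{-1/2}$. The probe degrades the accuracy to $r^{1/2}$. Three Newton stages improve this to $r^{27/16}\le r^{3/2}$. Then hold the updated bias for one time unit, during which $\|\xi\|\le\varrho=cr^{3/2}$.

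Counting the intermediate bias updates as part of $w$, this is a $c$-Lipschitz rule on $[0,8]$. Since $c_0\varrho\le r$, inequality (16) for the first probe gives

$$\varrho\sup_{\|\xi\|\le c_0\varrho}|\nabla E|\le c\operatorname{dist}+Cr2^{-q}.$$

Lemma 5 yields a stage of length 9 that improves $r$ to $2^{-q}$. For small $r$, two such stages improve $r$ to $e^{-1/r}$ or better.

In every stage, $\|\xi\|$ and $|w+H(0)|=\Delta|v+d(0)|$ are at most $c\sqrt r\le1$. In case M, a Newton stage raises $\ell(1/r)$ by $\log(1+\alpha/2)$. In case SE, two analytic stages raise it by at least one.

*Assembly.* If $\mu$ is not $L$-Lipschitz on $\mathbb X$, replace it by zero. Extend it outside $\mathbb X$ by projection. Fix $F$ such that $A-BF$ is Hurwitz, and work on the event of Lemma 3. The controller has four phases, whose schedule is fixed in advance.

1. *Approach.* Let $\bar x$, with input $\bar v$, be the motion of Assumption 1 from $x(0)$ to the origin. With a step $\Delta_0$, apply on $[0,T/2]$
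$$v=\bar v-\mu(x)-F(\xi-\bar\xi)/\Delta_0 .$$
Then $\|\xi-\bar\xi\|\le r_0:=c\Delta_0L(N+1)^{-\gamma}$. Choose $\Delta_0\le\min\{1,\kappa/L,T/16\}$, independently of $N$, so small that $c\Delta_0L\le r_*$. The state stays in $\mathbb X$. With $\hat v=-\mu(0)$, the phase ends with accuracy $r_0$.

2. *Step reduction.* Repeatedly run a plain stage and halve the step, until it equals a value $\Delta=2^{-j}\Delta_0$ chosen below. Halving the step multiplies the accuracy by at most $2^{n-1}$. The phase lasts at most $4\Delta_0\le T/4$ and ends with accuracy $r_0(\Delta/\Delta_0)^2$.

3. *Learning.* Run Newton stages in case M and analytic stages in case SE until $r\le\varepsilon/c_2$, with $c_2$ from the next phase. Initially $\ell(1/r)\ge\ell(N^\gamma)\ge\ell(N)-c$, and $\ell(c_2/\varepsilon)\le\ell(1/\varepsilon)+c$. The phase thus lasts at most $c_3(\Lambda+1)\Delta$, with $c_3$ of type $c$. Take the smallest $j\ge0$ for which this is at most $T/4$.

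4. *Holding.* Apply $w=-F\xi$ forever. On every finite interval of this phase starting at its beginning, $\sup\|\xi\|\le cr+c\kappa\sup\|\xi\|$. For small $\kappa$ this gives $|x_1|\le\|\xi\|\le c_2r\le\varepsilon$.

The last phase starts no later than $T$. After $T/2$ we have $\|x\|\le1$, so the state remains in $\mathbb X$. The input is bounded by $C$ in the first phase. Later, at any current step $\Delta'$, the accuracy satisfies $r\le(\Delta'/\Delta_0)^2$. Hence $|v+d(0)|\le c\sqrt r/\Delta'\le c/\Delta_0$, and $|u|\le C$.

*Gain.* In the first phase, $v$ is a $C$-Lipschitz function of $(x(0),x(t))$. Afterwards, let $I_1,I_2,\dots$ be the time intervals of the stages, followed by the holding interval. Each bias increment depends only on the record of its own stage. For arbitrary histories and data, therefore,

$$|v[x](t)-v[\tilde x](t)|\le\frac c\Delta\sum_i\ \sup_{\tau\in I_i,\ \tau\le t}\|x(\tau)-\tilde x(\tau)\|_{1/\Delta},$$

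where the sum runs over the intervals that have begun. Each interval lasts at least $\Delta$. For $G\ge1/\Delta$, a geometric series bounds the sum by three times the maximum in (2). Thus (2) holds with $G=c/\Delta+C$. The sum has at most $1+T/\Delta$ terms, which gives (11). Finally,

$$1/\Delta\le\max\{1/\Delta_0,\ 8c_3(\Lambda+1)/T\},$$

so $TG\le c\Lambda+C$. ∎

Combining the two theorems gives the main conclusion.

**Corollary 1.** Let Assumptions 1 and 2 hold, with grid data, and let $\varepsilon>0$. Let $G^*$ be the infimum of the gains of all controllers that, with probability at least $1-\delta$, achieve PTSf from every state in $\mathbb X_0$. Then

$$\Lambda/c-C\ \le\ TG^*\ \le\ c\Lambda+C.$$

**Remark 1.** The slow growth is not an effect of the weight in (2). If $e^{G(t-\tau)}$ is deleted from the definition, Theorem 1 still applies, and (11) places the optimal gain between the orders $1+\Lambda$ and $(1+\Lambda)^2$.

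**Remark 2.** Theorem 1 uses the requirement to remain in $\mathcal C$. It makes no claim about merely passing through $\mathcal C$ at time $T$. The controller of Theorem 2 replaces the nominal input rather than modifying it minimally. It establishes what is achievable: the constants are not optimized, and we do not claim that (15) can be evaluated in real time.

## IV. ANALYTICAL EVALUATION

Consider the two-link manipulator of [1], for which $n=m=2$ and $g$ is the inverse inertia matrix. Let Assumptions 1 and 2 hold with grid data, fix $T$, and let the safe set be a disc of radius $\varepsilon$ in joint space. The table follows from Proposition 1 and Corollary 1; no simulation is involved. Its last column gives the data needed to keep the gain bounded as $\varepsilon\to0$.

| Task and controller | Gain for fixed $N$ | Data for bounded gain |
|---|---|---|
| Safe from $t=0$, any controller | at least of order $\varepsilon^{-1/2}$ | at least of order $\varepsilon^{-2}$ |
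| PTSf, static time-varying filter with a frozen model | at least of order $\varepsilon^{-1/2}$ | at least of order $\varepsilon^{-2}$ |
| PTSf, best controller, case M | of order $\log\log(1/\varepsilon)$ | $N\ge\varepsilon^{-\beta}$ for some fixed $\beta>0$ |
| PTSf, best controller, case SE | of order $\log^*(1/\varepsilon)$ | $N$ at least some fixed iterate of $\log$ at $1/\varepsilon$ |

The data conditions in the last two rows are necessary and sufficient. The second row applies to finite-gain versions of the architecture in [1] with a static nominal controller. The comparison with the first row quantifies the motivation given there for time-limited constraints: postponing the constraint reduces the required gain from a power of $1/\varepsilon$ to at most a double logarithm.

## V. CONCLUSIONS

For systems in controllable canonical form with Gaussian process uncertainty, we determined the order of the gain needed to reach a convex safe set by a deadline and to remain in it. With fixed data, no causal controller can keep this gain bounded as the set becomes thin. Online learning reduces its growth to a double logarithm for Matérn priors with $\nu>1$ and to the iterated logarithm for the squared exponential prior. An efficient implementation, and the corresponding law for an unknown input matrix, remain open.
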